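# Word Equations with One Unnamed Letter: Pattern Inclusion and the Positive Theory Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Day, Ganesh, He, Manea and Nowotka showed that several fragments of the positive theory of word equations are decidable when the equations contain a single terminal symbol. We determine how far such a restriction on terminals can help. Let $A$ be a finite alphabet with at least two letters, let variables range over possibly empty words, and forbid one letter of $A$ as a terminal. We prove that inclusion of erasing pattern languages remains undecidable, even when the first pattern has two variables and the second is a fixed pattern with fourteen variables. In particular, over $\{\mathtt a,\mathtt b\}$, the truth of a single $\forall\exists$-quantified equation whose only terminal is $\mathtt a$ is undecidable. We also prove that the positive theory with one forbidden letter is as hard as first order arithmetic. The number of forbidden letters is optimal: with two of them, a classical argument puts the whole positive theory in PSPACE.

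## 1 Introduction

A *word equation* $U=V$ is a pair of words built from variables and from *terminals*, which are letters of a finite alphabet $A$. It is solved by assigning words of $A^*$ to the variables so that both sides become equal. A first order sentence over word equations is *positive* if it contains no negation. A sentence need not mention every letter of $A$, and we call the letters that are not allowed as terminals *spare*. Their number can affect the truth of a positive sentence. For example,
$$\forall x_1,x_2.\ \exists u,v.\ \ x_1x_2=x_2x_1\ \lor\ x_1x_2=u\mathtt av$$
holds over $\{\mathtt a,\mathtt b\}$ and fails over $\{\mathtt a,\mathtt b,\mathtt c\}$.

Quine [16] proved that the first order theory of concatenation is undecidable, and Makanin [11] that its existential fragment is decidable. Marchenkov [12] and Durnev [4] showed that positive $\forall\exists$ sentences already give undecidability. Over an infinite alphabet, by contrast, the whole positive theory is decidable, as shown by Vazhenin and Rozenblat [18].

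Day, Ganesh, He, Manea and Nowotka [2] proved that positive $\exists\forall$ sentences are decidable over finite alphabets. They also studied equations with only one terminal symbol, interpreted over a possibly larger alphabet. For these, the positive $\exists\forall$ fragment stays decidable when an equal-length predicate is added [2, Theorem 5.3]. The restriction matters, since Gambhir [7] has recently shown that with two terminals even the existential theory with this predicate is undecidable. This suggests asking whether the restriction to one terminal also helps for other quantifier prefixes.

A particularly simple kind of $\forall\exists$ sentence, emphasized in [2], comes from the *Inclusion of Pattern Languages* problem (IPL). It consists of one equation, with universal variables on one side and existential variables on the other. IPL was shown to be undecidable by Jiang, Salomaa, Salomaa and Yu [9], and over each fixed finite non-unary alphabet by Freydenberger and Reidenbach [6]. Bremer and Freydenberger [1] obtained undecidability with two variables in the first pattern and a bounded number, exceeding two thousand, in the second. These reductions use every letter as a terminal. On the other hand, Ohlebusch and Ukkonen [15] showed that IPL for erasing patterns is decidable when there are two spare letters. To our knowledge, the case of exactly one spare letter has not been settled.

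The closest earlier lower bounds with few terminals are stated for free semigroups and for non-erasing patterns. Durnev [5] proved undecidability of a positive fragment with a single constant in the free semigroup of rank two (see also [19]). Saarela [17] proved that inclusion is undecidable for terminal-free non-erasing patterns. When variables cannot be empty, a missing letter is easily recovered: a word $p\in\{\mathtt a,\mathtt b\}^+$ equals $\mathtt b$ unless $p=\mathtt a$ or $\exists u,v.\,p=uv$. This fails when the empty word is allowed, as it is in [2]. Indeed, a positive existential formula without the terminal $\mathtt b$ remains true when $\mathtt b$ is erased from its arguments. It therefore cannot even say that one power of $\mathtt b$ is strictly longer than another.

**Our Contributions:** We show that one spare letter does not give decidability. Let $A$ be finite, with distinct letters $\mathtt a,\mathtt b\in A$. We give an explicit pattern $\beta$, with fourteen variables and the single terminal $\mathtt a$, such that $L(\alpha)\subseteq L(\beta)$ is undecidable for two-variable patterns $\alpha$ not containing $\mathtt b$ (Theorem 3.5). Hence, over two letters, the one-terminal result of [2] does not extend from $\exists\forall$ to $\forall\exists$, even without disjunction and without the length predicate. The theorem also lowers the number of variables used in [1] for erasing patterns.

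The difficulty is that blocks of $\mathtt b$'s can be compared only up to a tolerance. A counterexample to the inclusion chooses this tolerance itself, and the resulting errors accumulate along a simulated computation. We let the lengths drift, but force them to form well separated clusters. A counter value is then the *rank* of a cluster, and ranks behave exactly.

Our second result is that the positive theory with one spare letter is equivalent to first order arithmetic, with exact bounds for each prefix $\forall\exists\cdots\forall\exists$ (Theorem 4.1). Finally, we verify that with two spare letters the positive theory is in PSPACE. This last proof adapts a classical method and is included to show that the lower bounds are optimal.

**Organization:** Section 2 fixes notation. Section 3 treats pattern inclusion, and Section 4 treats longer quantifier prefixes and the length predicate. Section 5 gives the matching decidability result, and Section 6 summarizes the resulting classification.

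## 2 Preliminaries

Throughout, $A$ is a finite alphabet with $|A|\ge2$, $\varepsilon$ is the empty word, and $X$ is a set of variables. A *pattern* is a word over $A\cup X$. A *substitution* is a morphism $(A\cup X)^*\to A^*$ that fixes the letters of $A$; it may erase variables. The language $L(\alpha)$ is the set of images of $\alpha$ under substitutions. If $\alpha$ and $\beta$ have disjoint tuples of variables $\bar x$ and $\bar y$, then $L(\alpha)\subseteq L(\beta)$ is the sentence $\forall\bar x.\exists\bar y.\ \alpha=\beta$.

For $C\subseteq A$, the *positive theory of $A^*$ with terminals in $C$* consists of the true sentences built from equations over $C\cup X$ using $\land,\lor,\exists,\forall$. Variables always range over all of $A^*$. We write $\Pi_n^+$ (respectively, $\Sigma_n^+$) for the positive prenex sentences with $n$ alternating quantifier blocks, the first being universal (respectively, existential). The classes of the arithmetical hierarchy are $\Pi^0_n$ and $\Sigma^0_n$, and completeness refers to computable many-one reductions. We use the fact that a word commutes with a letter $\mathtt b$ exactly when it lies in $\mathtt b^*$ (see [10]).

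It is convenient to use two-counter machines that act on their counters in turn.

**Definition 2.1.** A *counter machine* $M$ has states $1,\dots,K$ with $K\geq2$, a set $E$ of pairs of states, a set $Q_0$ of states, and a map $\delta$ from states to $\{-1,0,1\}$. An *accepting run* is a sequence $(c_0,q_0),\dots,(c_m,q_m)$, where $m\ge2$, the $c_i$ are non-negative integers and the $q_i$ are states, such that:

- (R1) $c_0=c_1=0$, $q_0=1$ and $q_m=K$;
- (R2) for $i<m$, we have $(q_i,q_{i+1})\in E$, and $c_i=0$ if $q_i\in Q_0$;
- (R3) for $i\le m-2$, we have $c_{i+2}=c_i+\delta(q_i)$.

The $c_i$ with even index are the successive values of the first counter, and those with odd index are the values of the second. An ordinary nondeterministic two-counter machine is put in this form by replacing each transition by two consecutive states, one per counter, and adding two idle states at the beginning and at the end. A test for being non-zero becomes a decrement followed by an increment.

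By Minsky's construction [14], two counters can simulate any register machine. Between simulated instructions, the first counter holds $\pi_1^{e_1}\pi_2^{e_2}\cdots$, where $\pi_k$ is the $k$th prime and $e_k$ is the content of the $k$th register. In particular, whether a given counter machine has an accepting run is $\Sigma^0_1$-complete.

## 3 Pattern Inclusion with One Spare Letter

In this section and the next, $\mathtt a,\mathtt b\in A$ are distinct and $C=A\setminus\{\mathtt b\}$. We follow the general plan of [9, 6, 1]: the first pattern produces a candidate computation, and the second matches it by selecting a test that finds a fault. Simulating counters with imprecise comparisons has a precedent in work on timed systems [8].

Fix a counter machine $M$ and put $N=3K+3$. The first pattern will have two variables: $p$, which serves as a unit of length, and $x$, which holds the computation. The *text* is the pattern
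$$T=\mathtt a\,p^N\,\mathtt a\,p^3\,\mathtt a\,p^N\,\mathtt a\,x\,\mathtt a\,p^{3K}\,\mathtt a .$$
Once values of $p$ and $x$ are fixed, we use the same symbol for a pattern in these variables and for its value.

**Definition 3.1.** A *test* is a tuple $(Z_0,Z_1,S,Z_2,S',Z_3,Z_4)$ of words over $C\cup\{p,x\}$. It *fires* on given values $p,x\in A^*$ if $T$ has a factor
$$Z_0\;y\;Z_1\;s\;\mathtt a\;Z_2\;w\;\mathtt a\;s'\;Z_3\;y\;Z_4 \tag{1}$$
with $y,w,s,s'\in A^*$, where $s$ is a suffix of $S$, $s'$ is a prefix of $S'$, and $Z_2w=wZ_2$.

The tests of $M$ are listed below. Here $q$ and $q'$ range over states.

| Test | For | $Z_0$ | $Z_1$ | $S$ | $Z_2$ | $S'$ | $Z_3$ | $Z_4$ |
|---|---|---|---|---|---|---|---|---|
| T1 | $d\in C$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $p$ | $d$ | $\varepsilon$ |
| T2 | $d\in C\setminus\{\mathtt a\}$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $x$ | $d$ | $\varepsilon$ |
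| T3 | | $\mathtt a$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $p$ | $p$ | $\mathtt a$ |
| T4 | | $\mathtt a$ | $p$ | $p$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\mathtt a$ |
| T5 | $(q,q')\notin E$ | $\varepsilon$ | $\mathtt ap^{3q-2}$ | $p^4$ | $p$ | $p^4$ | $p^{3q'-2}\mathtt a$ | $\varepsilon$ |
| T6 | | $\varepsilon$ | $\mathtt a$ | $p^{N-1}$ | $p$ | $\varepsilon$ | $p^{N-1}$ | $\varepsilon$ |
| T7 | | $\varepsilon$ | $p^{N-1}$ | $\varepsilon$ | $p$ | $p^{N-1}$ | $\mathtt a$ | $\varepsilon$ |
| T8 | $q\in Q_0$ | $\varepsilon$ | $p^{N+1}\mathtt ap^{3q-2}$ | $p^4$ | $p$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
| T9 | all $q$ | $\mathtt a$ | $p^3\mathtt ap^{3q-2}$ | $p^4$ | $p$ | $p^{N-1}$ | $\mathtt ap^{4+3\delta(q)}$ | $\varepsilon$ |
| T10 | all $q$ | $\varepsilon$ | $p^{4-3\delta(q)}\mathtt ap^{3q-2}$ | $p^4$ | $p$ | $p^{N-1}$ | $\mathtt ap^3$ | $\mathtt a$ |

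Tests T1 and T2 check the format, and T3 and T4 create the clusters. Tests T5–T7 check the states and their alternation with counters. Test T8 checks zero tests, and T9 and T10 check counter updates.

If $T\in\{\mathtt a,\mathtt b\}^*$, we write $T=\mathtt aB_0\mathtt aB_1\mathtt a\cdots\mathtt aB_n\mathtt a$ with $B_j\in\mathtt b^*$, and call the $B_j$ the *blocks* of $T$. For a state $q$, let $I_q$ be the real interval $[3q-2,3q+2]$. These intervals cover $[1,N-1]$, and the only multiple of $3$ in $I_q$ is $3q$.

The *encoding* of an accepting run $(c_0,q_0),\dots,(c_m,q_m)$ is the pair $(p,x)$ with $p=\mathtt b$ for which the blocks of $T$ are $B_0,\dots,B_{2m+1}$, with
$$|B_{2i}|=N+3c_i,\qquad |B_{2i+1}|=3q_i .$$
By (R1) and $m\ge2$, such an $x$ exists, and it begins and ends with $\mathtt b$. Every block length in an encoding is a positive multiple of $3$.

**Lemma 3.2.** *No test fires on the encoding of an accepting run.*

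*Proof.* Tests T1 and T2 require either a letter outside $\{\mathtt a,\mathtt b\}$ or a block of length at most $1$, so they do not fire.

For the other tests, suppose that a factor (1) occurs. Let $f$ and $g$ be the lengths of the longest prefix and the longest suffix of $y$ that lie in $\mathtt b^*$.

For T3 the factor is $\mathtt ay\mathtt aw\mathtt as'\mathtt by\mathtt a$ with $s'\in\{\varepsilon,\mathtt b\}$. Then $f$ and $f+1+|s'|$ are both block lengths, which is impossible modulo $3$. For T4 the factor is $\mathtt ay\mathtt bs\mathtt aw\mathtt ay\mathtt a$, and the same argument applies to $g$ and $g+1+|s|$.

In T5–T10 we have $Z_2=\mathtt b$. Hence $w\in\mathtt b^*$, and $Z_2w$ is a single block. Moreover, a block with length in $I_q$ must be some $B_{2i+1}$ with $q_i=q$. So T5 and T8 would contradict (R2). Tests T6 and T7 cannot fire because the even blocks have length at least $N$ and the odd blocks have length at most $N-3$.

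For T9 the factor is
$$\mathtt a\;y\mathtt b^3\;\mathtt a\;\mathtt b^{3q-2}s\;\mathtt a\;\mathtt bw\;\mathtt a\;s'\;\mathtt a\;\mathtt b^{4+3\delta(q)}y .$$
If $y$ contains $\mathtt a$, then $f$ and $f+4+3\delta(q)$ are block lengths, which is impossible modulo $3$. So $y\in\mathtt b^*$. Then $|B_{2i+4}|\ge|B_{2i}|+3\delta(q_i)+1$ for some $i\le m-2$, contradicting (R3).

For T10 the factor is
$$y\mathtt b^{4-3\delta(q)}\;\mathtt a\;\mathtt b^{3q-2}s\;\mathtt a\;\mathtt bw\;\mathtt a\;s'\;\mathtt a\;\mathtt b^3y\;\mathtt a .$$
If $y$ contains $\mathtt a$, then $g$ and $g+4-3\delta(q)$ are block lengths, which is again impossible. Otherwise $|B_{2i+4}|\le|B_{2i}|+3\delta(q_i)-1$ for some $i\le m-2$, contradicting (R3). ∎

A pair that passes all tests need not be an encoding, or even be close to a scaled encoding. The next lemma extracts an exact run from it nevertheless. The estimates (2) will be used in Section 4.

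**Lemma 3.3.** *Suppose that no test fires on $p,x\in A^*$. Then $p\in\mathtt b^+$ and $T\in\{\mathtt a,\mathtt b\}^*$. Moreover, $M$ has an accepting run $(c_0,q_0),\dots,(c_m,q_m)$ such that $T$ has blocks $B_0,\dots,B_{2m+1}$ and, for all $i$,*
$$|B_{2i+1}|/|p|\in I_{q_i},\qquad c_i\le|B_{2i}|<(N+1+5c_i)\,|p| . \tag{2}$$

*Proof.* When we exhibit a factor (1), we take $y=\varepsilon$ unless stated otherwise.

*Step 1: the format.* The text begins with $\mathtt ap^N\mathtt ap^3\mathtt a$. If $p=\varepsilon$, then T1 fires with $d=\mathtt a$. If $p$ has a prefix $s'd$ with $d\in C$, then T1 fires with $w=p^N$. Since $\mathtt b$ is the only letter outside $C$, we get $p\in\mathtt b^+$. In the same way, T2 gives $x\in\{\mathtt a,\mathtt b\}^*$.

Thus $T$ has blocks $B_0,\dots,B_n$ with $n\ge4$. Put $\ell_j=|B_j|/|p|$, so that $\ell_0=\ell_2=N$, $\ell_1=3$ and $\ell_n=3K$. If $\ell_j\le1$ for some $j\geq1$, then T1 fires with $s'=B_j$ and $d=\mathtt a$. Hence every $\ell_j$ exceeds $1$. In particular, every block can be written as $pw$ with $pw=wp$.

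*Step 2: the states.* Test T6 would fire if $\ell_j\le N-1\le\ell_{j+2}$, and T7 would fire if $\ell_j\ge N-1\ge\ell_{j+2}$. By induction, $\ell_j>N-1$ for even $j$, and $\ell_j<N-1$ for odd $j$. As $\ell_n=N-3$, we have $n=2m+1$ for some $m\ge2$.

Choose states $q_i$ with $\ell_{2i+1}\in I_{q_i}$. Necessarily $q_0=1$ and $q_m=K$. Since T5 does not fire, $(q_i,q_{i+1})\in E$ for all $i<m$.

*Step 3: the clusters.* Put $\lambda_i=\ell_{2i}$, and let $i<j$. If $\lambda_j-\lambda_i\in[1,2]$, then T3 fires with $y=B_{2i}$ and $s'py=B_{2j}$. If $\lambda_i-\lambda_j\in[1,2]$, then T4 fires with $y=B_{2j}$ and $yps=B_{2i}$. In both cases $\mathtt aw\mathtt a$ is the part of $T$ between the two blocks. Therefore
$$|\lambda_i-\lambda_j|\notin[1,2]\qquad\text{for all }i,j. \tag{3}$$

Write $i\sim j$ if $|\lambda_i-\lambda_j|<1$. If $i\sim j$ and $j\sim k$, then $|\lambda_i-\lambda_k|<2$, so $i\sim k$ by (3). Thus $\sim$ is an equivalence relation, and we call its classes *clusters*. Values from one cluster differ by less than $1$, and values from different clusters differ by more than $2$. So the clusters are linearly ordered by their values. Define
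$$c_i=\text{the number of clusters below the cluster of }i .$$

*Step 4: the counters.* All $\lambda_i$ exceed $N-1$, and $\lambda_0=N$. Hence the cluster of $0$ is the lowest, and $c_i=0$ if and only if $\lambda_i<N+1$. This gives $c_0=c_1=0$. Since T8 does not fire, it also gives $c_i=0$ whenever $i<m$ and $q_i\in Q_0$. So (R1) and (R2) hold.

Let $i\le m-2$, and consider the blocks $B_{2i},\dots,B_{2i+4}$. If $\lambda_{i+2}\ge\lambda_i+3\delta(q_i)+1$, then T9 fires on them with $yp^3=B_{2i}$. If $\lambda_{i+2}\le\lambda_i+3\delta(q_i)-1$, then T10 fires with $p^3y=B_{2i+4}$. Therefore
$$|\lambda_{i+2}-\lambda_i-3\delta(q_i)|<1. \tag{4}$$

If $\delta(q_i)=0$, then $i\sim i+2$, so $c_{i+2}=c_i$. If $\delta(q_i)=1$, then $2<\lambda_{i+2}-\lambda_i<4$, so the cluster of $i+2$ lies above that of $i$. No cluster lies between them, because its values would be at distance more than $2$ from both $\lambda_i$ and $\lambda_{i+2}$. Hence $c_{i+2}=c_i+1$. The case $\delta(q_i)=-1$ is symmetric. This proves (R3).

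*Step 5: the estimates.* The clusters below that of $i$ provide $c_i$ distinct block lengths smaller than $|B_{2i}|$, so $c_i\le|B_{2i}|$.

We prove $\lambda_i<N+1+5c_i$ by induction on $c_i$. The case $c_i=0$ was seen in Step 4. Suppose $c_i=c+1$, and let $j$ be the least index with $c_j\ge c+1$. By (R1) and (R3), we have $j\ge2$, $c_j=c+1$ and $c_{j-2}=c$. Using $i\sim j$, inequality (4) and the induction hypothesis, we get
$$\lambda_i<\lambda_j+1<\lambda_{j-2}+5<N+1+5(c+1).$$
This completes the proof of (2). ∎

We now combine the tests into a single equation without using $\mathtt b$. The first pattern lists all tests in a table, and the second selects one row. Let $\#$ abbreviate $p\,\mathtt{aa}\,p$. The *row* of a test is
$$S\,\#\,Z_0\,\#\,Z_1\,\#\,Z_2\,\#\,Z_3\,\#\,Z_4\,\#\,S' .$$
If $R_1,\dots,R_r$ are the rows of the tests of $M$, put
$$W=p\;\mathtt a^4\;R_1\,\mathtt a^3\,R_2\,\mathtt a^3\cdots\mathtt a^3\,R_r\;\mathtt a^4\;p\;T,\qquad \alpha_M=WW .$$

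The second pattern has the fourteen variables $p',t,t',s,s',z_0,\dots,z_4,u,v,w,y$. Let $\#'$ abbreviate $p'\,\mathtt{aa}\,p'$, and put
$$\gamma=z_0\,y\,z_1\,s\,\mathtt a\,z_2\,w\,\mathtt a\,s'\,z_3\,y\,z_4,$$
$$\beta_1=p'\;\mathtt a^4\;t\;s\,\#'\,z_0\,\#'\,z_1\,\#'\,z_2\,\#'\,z_3\,\#'\,z_4\,\#'\,s'\;t'\;\mathtt a^4\;p'\;u\,\gamma\,v .$$
Let $\beta_2$ be obtained from $\beta_1$ by replacing the factor $z_2w$ with $wz_2$. Finally, put
$$\beta=\beta_1\beta_2 .$$
This pattern depends neither on $M$ nor on the size of $A$.

**Lemma 3.4.**

1. *If some test fires on $p,x\in A^*$, then the value of $\alpha_M$ belongs to $L(\beta)$.*
2. *If $(p,x)$ is the encoding of an accepting run, then the value of $\alpha_M$ does not belong to $L(\beta)$.*

*Proof.* For the first claim, take a test that fires. Assign $p$ to $p'$ and $Z_i$ to $z_i$. Take $y,w,s,s'$ from (1), and let $u,v$ be the parts of $T$ before and after that factor. Since $s$ is a suffix of $S$ and $s'$ is a prefix of $S'$, the word $s\#Z_0\#\cdots\#Z_4\#s'$ is a factor of the row of this test. Let $t,t'$ be the parts of $R_1\mathtt a^3\cdots\mathtt a^3R_r$ before and after it. Then $\beta_1$ takes the value $W$. So does $\beta_2$, because $Z_2w=wZ_2$.

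For the second claim, suppose that a substitution maps $\beta$ to $WW$, and identify the variables of $\beta$ with their values. The values of $\beta_1$ and $\beta_2$ have the same length, so both equal $W$. Cancelling gives $z_2w=wz_2$.

We have $p=\mathtt b$, and neither $T$ nor any entry of a test contains $\mathtt{aa}$. Every row begins and ends with $\mathtt b$. Consequently, the maximal runs of two or more $\mathtt a$'s in $W$ are exactly:

- the two displayed runs of length $4$;
- the runs of length $3$ between rows;
- six runs of length $2$ in each row, one in each $\#$.

The two factors $\mathtt a^4$ of $\beta_1$ must match the two runs of length $4$. Hence $p'=\mathtt b$ and $u\gamma v=T$. In particular, $s,s',z_0,\dots,z_4$ are factors of $T$, so none of them contains $\mathtt{aa}$.

It follows that the six copies of $\#'=\mathtt{baab}$ match six copies of $\#$ with no other occurrence of $\mathtt{aa}$ between them. These must be the six copies in one row. Thus $z_i=Z_i$ for $0\le i\le4$, where the $Z_i$ belong to the test in that row.

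This test is not T2, since $z_3$ is a factor of $T\in\{\mathtt a,\mathtt b\}^*$. So $S$ and $S'$ are powers of $\mathtt b$ with exponents in $\{0,1,4,N-1\}$, and none of these numbers is a block length.

The part of $W$ before the first $\#$ of the row ends in $\mathtt{aa}S$. Hence $s$ is either a suffix of $S$ or equal to $\mathtt aS$. In the second case $T$ would contain $s\mathtt a=\mathtt aS\mathtt a$, which is impossible. Likewise, $s'$ is either a prefix of $S'$ or equal to $S'\mathtt a$, and the second case is excluded because $T$ contains $\mathtt as'$. So the test fires, contradicting Lemma 3.2. ∎

We can now prove the main theorem.

**Theorem 3.5.** *Let $A$ be a finite alphabet containing distinct letters $\mathtt a,\mathtt b$. Let $\beta$ be the fixed pattern above, which has fourteen variables and the single terminal $\mathtt a$. Given a pattern $\alpha$ with two variables and terminals in $A\setminus\{\mathtt b\}$, it is $\Pi^0_1$-complete to decide whether the erasing pattern languages over $A$ satisfy $L(\alpha)\subseteq L(\beta)$.*

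*Proof.* Membership in a pattern language is decidable, so the problem is in $\Pi^0_1$. The pattern $\alpha_M$ is computable from $M$ and has the required form.

If $M$ has an accepting run, then $L(\alpha_M)\not\subseteq L(\beta)$ by Lemma 3.4(2). If it has none, then by Lemma 3.3 some test fires on every pair $p,x\in A^*$. In that case $L(\alpha_M)\subseteq L(\beta)$ by Lemma 3.4(1). ∎

Theorem 3.5 of [2] reduces every $\exists\forall$ sentence to a single quantified negated equation. As far as computable reductions are concerned, the form of that equation can be restricted much further.

**Corollary 3.6.** *From any $\exists\forall$ sentence $\phi$ over $A^*$, possibly containing negations and all terminals, one can compute a pattern $\alpha$ over $(A\setminus\{\mathtt b\})\cup\{p,x\}$ such that $\phi$ is true if and only if $\exists p,x.\,\forall\bar y.\ \alpha\ne\beta$ is true. Here $\bar y$ lists the fourteen variables of $\beta$.*

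*Proof.* The existential theory of $A^*$ is decidable [11], so the true $\exists\forall$ sentences form a $\Sigma^0_1$ set. By Theorem 3.5, this set reduces to non-inclusion in $L(\beta)$. ∎

## 4 Further Undecidability Results

We next consider longer prefixes. The estimates (2) do not let a quantified word specify a counter value exactly. They do let it bound a counter value from above or below, and this is enough to simulate quantifiers over numbers.

**Theorem 4.1.** *Let $A$ be finite with $|A|\ge2$, and let $C=A\setminus\{\mathtt b\}$ for some $\mathtt b\in A$. For each $j\ge1$, truth in $A^*$ of $\Pi^+_{2j}$ sentences with terminals in $C$ is $\Pi^0_{2j-1}$-complete. The whole positive theory of $A^*$ with terminals in $C$ is many-one equivalent to the first order theory of $(\mathbb N,+,\cdot)$.*

*Proof.* For fixed values of the other variables, the innermost existential block is decidable [11]. This gives membership in $\Pi^0_{2j-1}$. Coding words by numbers reduces the whole theory to arithmetic.

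For both lower bounds, let $r=2j-2$ and consider an arithmetical sentence
$$\psi=\forall n_1.\exists n_2.\cdots\exists n_r.\forall n_{r+1}.\ R(n_1,\dots,n_{r+1}),$$
where $R$ is decidable. We construct an equivalent $\Pi^+_{2j}$ sentence, uniformly in $\psi$ and $j$.

Write $\psi(n_1,\dots,n_k)$ for the sentence that remains when the first $k$ variables are fixed. Write $\psi[V_1,\dots,V_r]$ for the sentence obtained from $\psi$ by restricting $n_k$ to $n_k\le V_k$ for each $k\le r$. The falsity of $\psi[V_1,\dots,V_r]$ is semi-decidable, since $\Sigma^0_1$ is closed under bounded quantification.

*The machine.* Consider the following nondeterministic register program. For $k=1,\dots,r$ in turn, it increments register $k$ to an arbitrary value $e_k$ and then executes a marked idle instruction. Put $V_k=\pi_1^{e_1}\cdots\pi_k^{e_k}$. After these guesses, the program accepts if and only if $\psi[V_1,\dots,V_r]$ is false.

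The simulation described in Section 2 gives a counter machine $M$ with states $g_1,\dots,g_r$ corresponding to the marked instructions. Every accepting run has exactly one index $i$ with $q_i=g_k$, and at that index $c_i=V_k$. Note that $V_1\le\dots\le V_r$, and that $V_k$ can be made arbitrarily large after $V_1,\dots,V_{k-1}$ have been fixed.

*The sentence.* Let $N$ and $T$ be as in Section 3 for this machine. For odd $k$, let $\theta_k$ be
$$\exists u,v,s,s'.\ \ \bigvee_{d\in C}y_k=udv\ \ \lor\ \ \bigl(ss'=p^4\ \land\ T=u\,y_k\,\mathtt a\,p^{3g_k-2}s\,\mathtt a\,v\bigr).$$
For even $k$, let $\theta_k$ be
$$\exists u,v,s,s',z,z'.\ \ y_kp=py_k\ \land\ y_k=zz'\ \land\ ss'=p^4\ \land\ T=u\,\mathtt a\,z\,\mathtt a\,p^{3g_k-2}s\,\mathtt a\,v .$$
With $\bar z$ listing the variables of $\beta$, put
$$\Psi=\forall p.\forall y_1.\exists y_2.\cdots\exists y_r.\forall x.\ \ (\exists\bar z.\ \alpha_M=\beta)\lor\theta_1\lor\dots\lor\theta_r .$$
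In prenex form, this is a $\Pi^+_{2j}$ sentence with terminals in $C$.

*Suppose that $\psi$ is true.* For even $k$, given $y_{k-1}$, choose a number $D_k$ with the following property. Whenever $n_1,\dots,n_{k-1}\le|y_{k-1}|$ and $\psi(n_1,\dots,n_{k-1})$ is true, some $n_k\le D_k$ makes $\psi(n_1,\dots,n_k)$ true. Such a number exists because there are only finitely many tuples to consider. Choose $y_k=p^{N+1+5D_k}$.

Assume that some $x$ makes every disjunct of $\Psi$ false. By Lemma 3.4(1), no test fires. Lemma 3.3 then gives $p\in\mathtt b^+$ and an accepting run satisfying (2). For the values $V_k$ of this run, $\psi[V_1,\dots,V_r]$ is false.

Fix $k$, and let $i$ be the index with $q_i=g_k$. By (2), $B_{2i+1}=p^{3g_k-2}s$ for a prefix $s$ of $p^4$.

- If $k$ is odd, the falsity of $\theta_k$ gives $y_k\in\mathtt b^*$ and $|B_{2i}|<|y_k|$. By (2), $V_k<|y_k|$.
- If $k$ is even, the falsity of $\theta_k$ gives $|B_{2i}|>|y_k|$. By (2), $V_k>D_k$.

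So for every even $k$ we have $V_1\le\dots\le V_{k-1}<|y_{k-1}|$ and $D_k<V_k$. Each existential quantifier of $\psi[V_1,\dots,V_r]$ can therefore be answered within its bound while keeping $\psi(n_1,\dots,n_k)$ true. Hence $\psi[V_1,\dots,V_r]$ is true, a contradiction. Thus $\Psi$ is true.

*Suppose that $\psi$ is false.* We choose the universal variables of $\Psi$, starting with $p=\mathtt b$, and fix $e_1,\dots,e_r$ along the way.

- For odd $k$, choose $e_k$ so large that the following holds. Whenever $n_1\le V_1,\dots,n_{k-1}\le V_{k-1}$ and $\psi(n_1,\dots,n_{k-1})$ is false, some $n_k\le V_k$ makes $\psi(n_1,\dots,n_k)$ false. Put $y_k=\mathtt b^{N+3V_k+1}$.
- For even $k$, after $y_k$ has been given, choose $e_k$ so that $V_k>|y_k|$.

Then $\psi[V_1,\dots,V_r]$ is false, so $M$ has an accepting run with these guesses. Choose $x$ so that $(p,x)$ is its encoding. The first disjunct of $\Psi$ is false by Lemma 3.4(2).

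For each $k$, exactly one block has length in $I_{g_k}$, and the preceding block has length $N+3V_k$. This length is smaller than $|y_k|$ for odd $k$, so $\theta_k$ is false. For even $k$, the formula $\theta_k$ would force $z\in\mathtt b^*$ and $N+3V_k=|z|\le|y_k|$, so it is false too. Thus $\Psi$ is false. ∎

Let $\operatorname{Length}(u,v)$ denote the predicate $|u|=|v|$. When it is available, additional spare letters no longer help, because letters can be named by variables as in [2, Theorem 5.2].

**Proposition 4.2.** *For every finite $A$ with $|A|\ge2$ and $\mathtt a\in A$, truth in $A^*$ of $\Pi_2^+$ sentences with the predicate $\operatorname{Length}$ and the single terminal $\mathtt a$ is undecidable.*

*Proof.* Start with the sentence $\forall p,x.\exists\bar y.\ \alpha_M=\beta$. For each $d\in A\setminus\{\mathtt a\}$, introduce a universal variable $p_d$ and substitute it for $d$. Add the disjuncts
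$$p_d=\varepsilon,\qquad p_d=\mathtt a,\qquad \exists u',v'.\ p_d=u'v'\land\operatorname{Length}(u',\mathtt{aa}),$$
as well as $p_d=p_{d'}$ for all $d\ne d'$.

The new disjuncts all fail exactly when $d\mapsto p_d$ is a permutation of $A\setminus\{\mathtt a\}$. Such a permutation induces an automorphism of $A^*$ fixing $\mathtt a$. So the new sentence is equivalent to the original one, and Theorem 3.5 applies. ∎

## 5 Decidability with Two Spare Letters

We finally check that Theorems 3.5 and 4.1 cannot be extended to two spare letters. The proof is the monoid version of Merzlyakov's method for positive sentences in free groups [13], and we claim no novelty for the technique. The case of pattern inclusion is due to Ohlebusch and Ukkonen [15], and the case of an infinite alphabet to Vazhenin and Rozenblat [18]. We use the theorem that satisfiability of systems of word equations with regular constraints is in PSPACE (see [3]).

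**Proposition 5.1.** *If $C\subseteq A$ and $|A\setminus C|\ge2$, then the positive theory of $A^*$ with terminals in $C$ (without $\operatorname{Length}$) is in PSPACE.*

*Proof.* After adding dummy quantifiers, the sentence has the form
$$\Phi=\forall x_1.\exists y_1.\cdots\forall x_n.\exists y_n.\ \phi,$$
where $\phi$ is positive and quantifier-free. Regard the $x_i$ as new letters. A *formal solution* is an assignment satisfying $\phi$ in which $y_i\in(C\cup\{x_1,\dots,x_i\})^*$ for every $i$. Its existence is decidable in PSPACE: guess which equations of $\phi$ hold, and solve them with these regular constraints.

A formal solution shows that $\Phi$ is true, since arbitrary words can be substituted for the $x_i$. It remains to prove the converse.

Suppose that $\Phi$ is true. Let $\mathtt b,\mathtt c$ be distinct letters outside $C$, and call the words $\mu_k=\mathtt c\mathtt b^k\mathtt c$ with $k\ge1$ *markers*. Let $L$ be the total length of all sides of the equations in $\phi$. Following the order of the quantifiers, build an assignment $h$ satisfying $\phi$ in which
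$$h(x_i)=\mu_{k_i}\mu_{k_i+1}\cdots\mu_{k_i+L},$$
where $k_i\geq1$ exceeds the lengths of all previously assigned words.

For a side $U$ of an equation, a *cut* in $h(U)$ is a boundary between the images of two consecutive symbols of $U$. There are at most $L$ cuts altogether. Distinct occurrences of markers share at most one letter, so each cut lies strictly inside at most one such occurrence. Hence, for each $i$, one of the $L+1$ markers of $h(x_i)$ has no occurrence containing a cut in its interior. Call this marker $\nu_i$.

Define a map $f$ on $A^*$ as follows. Keep the letters of $C$, replace the first letter of each occurrence of $\nu_i$ by $x_i$, and delete all other letters. Then $f(h(x_i))=x_i$. Also, $f(h(y_j))$ contains no $x_i$ with $i>j$, because $h(y_j)$ is shorter than $\nu_i$.

No occurrence of any $\nu_i$ crosses a cut. So for each side $U=U_1\cdots U_t$, written symbol by symbol, we have
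$$f(h(U))=f(h(U_1))\cdots f(h(U_t)).$$
Every equation satisfied by $h$ is therefore satisfied by the assignment $y_j\mapsto f(h(y_j))$. Since $\phi$ is positive, this assignment is a formal solution. ∎

Combining this with Theorem 3.5 gives the exact boundary.

**Corollary 5.2.** *Let $A$ be finite with $|A|\ge2$, and let $C\subseteq A$. With terminals restricted to $C$, each of the following is decidable if and only if $|A\setminus C|\ge2$: inclusion of erasing pattern languages over $A$, truth of $\Pi_2^+$ sentences in $A^*$, and the whole positive theory of $A^*$.*

## 6 Conclusion

The table shows what is now known for positive sentences whose only terminal is $\mathtt a$, over a finite alphabet $A$.

| Fragment | Two letters | Three or more letters |
|---|---|---|
| $\Sigma_2^+$ with $\operatorname{Length}$ | decidable [2] | decidable [2] |
| Erasing pattern inclusion | $\Pi^0_1$-complete (Theorem 3.5) | decidable [15] |
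| $\Pi^+_{2j}$ | $\Pi^0_{2j-1}$-complete (Theorem 4.1) | in PSPACE (Proposition 5.1) |
| Whole positive theory | equivalent to arithmetic (Theorem 4.1) | in PSPACE (Proposition 5.1) |
| $\Pi_2^+$ with $\operatorname{Length}$ | undecidable (Theorem 3.5) | undecidable (Proposition 4.2) |

Thus the quantifier prefix in the one-terminal theorem of [2] cannot be enlarged over any finite non-unary alphabet. If the length predicate is dropped, the prefix becomes unrestricted over three or more letters, while over two letters no enlargement is possible.

We have not shown that fourteen is the least possible number of variables in Theorem 3.5. We also leave open the exact complexity of the $\Sigma_3^+$ fragment with one spare letter. It is undecidable by Theorem 3.5, but our simulation of number quantifiers needs the unit $p$ to be chosen first, by a universal quantifier.
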